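# A subquadratic approximation scheme for bin covering with integer sizes

Claude

*Autonomous unpublished manuscript*

### Abstract

We give a randomized algorithm for bin covering with integer sizes and capacity $C$. It fills $(1-\varepsilon)OPT-O(\log^3(\varepsilon^{-1}\log C))$ bins and, after sorting, needs $O(n)+\varepsilon^{-1.963}\log^{O(1)}C$ arithmetic operations. If $C$ is polynomial in $n$, then $O(n)$ operations suffice to fill $OPT-O(OPT^{0.491})$ bins in expectation.

## 1 Introduction

An instance of *bin covering* consists of a capacity $C$ and a list

$$L=(a_1,a_2,\dots,a_n)$$

of items with sizes $s(a_i)<C$. A bin is *filled* when its items have total size at least $C$, and the goal is to fill as many bins as possible. Throughout this paper the capacity and the sizes are positive integers. The study of the problem began with Assmann *et al.* (cf.[3]), who proved that it is *NP*-hard.

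Let $OPT(L)$, or briefly $OPT$, be the optimal number of filled bins, and let $A(L)$ be the expected number filled by an algorithm $A$. The *performance ratio* of $A$ on a family of lists is

$$R_A=\liminf_{k\to\infty}\ \inf\{A(L)/k : OPT(L)=k\}.$$

Csirik, Frenk, Labbé and Zhang (cf.[6]) obtained the ratio $3/4$ with linear work after sorting. Later algorithms come arbitrarily close to ratio $1$, but their time bounds are much larger.

We show that, for polynomially bounded $C$, a randomized algorithm attains ratio $1$ with $O(n)$ operations. Its expected loss is $O(OPT^{0.491})$ bins (Theorem 13). This follows from an approximation scheme, valid for every $C$, whose cost is subquadratic in $1/\varepsilon$ and polynomial in $\log C$ (Theorem 12).

We count arithmetic operations, and treat an evaluation of $\exp$ or the choice of a random number as one operation. The numerical exponents use a recent convolution algorithm (Lemma 2). Without it, the same proofs give the exponents $2+\delta$ and $1/2+\delta$, for any $\delta>0$, in place of $1.963$ and $0.491$.

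## 2 Preliminary results

The heuristic **Dual Next Fit** adds items to one bin until it is filled and then opens the next (cf.[3]). Every bin receives less than $2C$. Hence $V=\sum_i s(a_i)/C$ satisfies

$$OPT\le V\le 2\,OPT+1. \tag{1}$$

The ratio $3/4$ was first reached in [3], in time $O(n\log^2n)$. The **Improved simple** heuristic ($ISI$) needs only one pass over the sorted list (cf.[6]).

**Lemma 1** *$ISI(L)\ge\frac34OPT(L)-3$ for all $L$, and $R_{ISI}=3/4$.*

Csirik, Johnson and Kenyon (cf.[7]) found an asymptotic approximation scheme. Jansen and Solis-Oba (cf.[14]) made it fully polynomial, and theirs is the best earlier scheme known to us. Its guarantee takes effect when $OPT$ is of order $\varepsilon^{-3}$, and its time bound grows at least like $\varepsilon^{-5}$. The published schemes for classical bin packing have similar exponents (cf.[13]). For bin packing, the additive error $O(\log OPT)$ can be reached in polynomial time (cf.[12]).

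We use two tools. The $(\max,+)$-*convolution* of arrays $F,F'$ is the array $l\mapsto\max_{i+j=l}(F_i+F'_j)$. Call $\gamma\in[1,2]$ *admissible* if a bounded-error algorithm computes it, for arrays of $N$ integers of $b$ bits, in $N^\gamma(b+\log N)^{O(1)}$ operations. Trivially $2$ is admissible. The quadratic barrier was broken by Alman and Vassilevska Williams (cf.[1]). Zhou derived the exponent $1.9601\ldots$ from a 3SUM algorithm of Wang (cf.[17, Appendix B]; see also [4]).

**Lemma 2** *The number $\gamma=1.961$ is admissible.*

The second tool is due to Alweiss, Liu and Sawhney (cf.[2]).

**Lemma 3** *Given $N$ vectors in $\mathbb R^D$ of Euclidean length at most one, a randomized algorithm finds, with probability $1-\varepsilon$, signs for which the signed sum has maximum norm $O(\log(ND/\varepsilon))$. Its time is linear in $N+D$ plus the number of nonzero entries.*

Several other ideas below have earlier sources.

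- Breaking a configuration into triples by means of partial loads appears in a reduction of Doron-Arad [8].
- Rounding triples is a discrepancy problem for three permutations, as in [9], and we round bit by bit, as in [15].
- We use exponential weights for a skew-symmetric game [11], an extragradient step [16], and sampling of constraints by weight [5].
- Our blocks are an adaptive form of grouping [10].

The main new ingredient is a recursion in which frequent steps work on small instances, and only rare steps need high accuracy.

## 3 The new algorithm

Fix $\delta>0$ and let $0<\varepsilon\le1/2$. We assume that $L$ is sorted in nonincreasing order and that $OPT\ge1$. Put

$$K=\lceil K_0\log(C/\varepsilon)\rceil,\qquad \alpha=K^{-3},\qquad \rho=K^{-5},$$

where $K_0$ is a sufficiently large constant depending on $\delta$. The notation $\tilde O$ hides a power of $K$ whose exponent may depend on $\delta$. The quantities $N,H,1/\eta,A,\tau,B,1/\zeta,|U|$ below are assumed to be at most $e^{K/20}$, which we check in Lemma 11. *With high probability* means with probability at least $1-e^{-K}$.

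Let $\kappa=\lfloor\log_2C\rfloor+1$. The integers $1\le t\le C$ are called *thresholds*. For $0\le j<\kappa$, *class* $j$ consists of the thresholds with $2^j\le t<2^{j+1}$. In bin covering a tiny item may decide whether a bin is filled, so we weight a size by its scarcity. Define

$$M(t)=\sum_{i=1}^n\min\{1,s(a_i)/t\},\qquad \omega(t)=1/M(2^j)\quad\text{for $t$ in class $j$}.$$

There are at most $M(t)$ disjoint sets of items, each of size at least $t$. The function $M$ is nonincreasing, $M(2t)\ge M(t)/2$, and $M(C)=V$.

Let $\ell=\lceil\kappa/\varepsilon\rceil$. For $0\le j<\kappa$, the items $a_i$ with $i\equiv-j\pmod\ell$ form the $j$-th *reserve*. At most an $\varepsilon$-fraction of any prefix of $L$ is reserved. Let $n(t)$ be the number of unreserved items of size at least $t$. After $O(n)+\tilde O(1)$ preprocessing, $n(t)$ and $\omega(t)$ can be evaluated in time $\tilde O(1)$.

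A *merge* is an integer triple $p=(p_1,p_2,p_3)$ with $p_3$ in some class $j$, with $0\le p_1,p_2<2^{j+1}$, and with $p_1+p_2\ge p_3$. It is *tight* if $p_1+p_2=p_3$. A merge uses up objects of sizes $p_1,p_2$ and produces an object of size $p_3$. With brackets denoting indicators, put

$$\Delta_p(t)=[t\le p_1]+[t\le p_2]-[t\le p_3].$$

For a real target $0\le m\le V$ and multiplicities $x_p\ge0$, the *deficit* at $t$ is

$$D_x(t)=m-n(t)+\sum_p x_p\Delta_p(t).$$

**Lemma 4** *If $m\le(1-\varepsilon)OPT$, then some $x\ge0$ supported on tight merges satisfies $D_x\le0$ and $\sum_px_p\omega(p_3)\le\kappa^2$.*

**Proof.** In every bin of an optimal packing, drop or shrink items until their sizes are positive integers with sum exactly $C$. Join them along a balanced binary tree, which has depth at most $\kappa$. The inner nodes are tight merges. The sum of $\Delta_p(t)$ over all of them is the number of leaves of size at least $t$, minus $OPT$. Giving each node multiplicity $m/OPT\le1-\varepsilon$ therefore yields $D_x\le0$.

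Nodes of equal depth contain disjoint sets of items. So at most $M(2^j)$ of them have $p_3$ in class $j$, which proves the second bound. □

**Lemma 5** *Let $x\ge0$ be supported on at most $N\ge2$ tight merges, and suppose that*

$$D_x(t)\le\frac1{4\ell\,\omega(t)}\quad\text{for all thresholds }t. \tag{2}$$

*Then, with probability $1-\varepsilon$, we can fill $m-O(\log^3(N/\varepsilon))$ bins in time $O(n)+\tilde O(N)$.*

**Proof.** Discard the merges with $p_1p_2=0$, since they have $\Delta_p=0$. Sort the others three times, once by each coordinate. To each merge assign its incidence vector with the dyadic intervals of these three orders. This vector has $O(\log N)$ ones, and each set $\{p:p_i\ge t\}$ is a disjoint union of $O(\log N)$ of the intervals.

Round $x$ down to multiples of $2^{-k}$, where $k=\lceil\log_2N\rceil$. This changes each deficit by at most one. For $i=k,\dots,1$, add $\pm2^{-i}$ to the values that are odd multiples of $2^{-i}$. The signs come from Lemma 3, applied to the normalized incidence vectors with failure probability $\varepsilon/k$. We obtain an integral $\bar x\ge0$ with $|D_{\bar x}-D_x|\le\Lambda=O(\log^3(N/\varepsilon))$.

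Apply Dual Next Fit with capacity $2^{j+1}$ to the $j$-th reserve, and regard each filled bin as a *piece* of size $2^{j+1}$. Since $L$ is sorted, this reserve contributes at least $M(2^{j+1})/\ell-1$ to the sum defining $M(2^{j+1})$. A piece contributes less than $2$, and the leftover items contribute less than $1$. Hence we get at least $M(2^j)/(4\ell)-1$ pieces.

Let $n'(t)$ count the unreserved items and the pieces of size at least $t$. Put $m'=\lfloor m-\Lambda-1\rfloor$, which we may assume to be positive. By (2),

$$m'+\sum_p\bar x_p([t\le p_1]+[t\le p_2])\le n'(t)+\sum_p\bar x_p[t\le p_3]. \tag{3}$$

The case $t=1$ gives $\sum_p\bar x_p\le n$.

Create $m'$ demands of size $C$. For each copy of a merge, create demands $p_1,p_2$ and a supply $p_3$. The unreserved items and the pieces are supplies as well. By (3), matching demands to supplies in nonincreasing order gives every demand a supply of at least its size.

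Each object supplies at most one demand. Thus the objects lying below the $m'$ original demands form disjoint trees. By induction from the leaves, the items in each tree fill a bin. Only $O(N+\kappa)$ new values have to be sorted, so the time bound follows. □

It remains to solve (2) quickly. Let $U$ consist of the thresholds, the merges, and one more element $*$. Define a skew-symmetric matrix $S$ on $U$ by

$$S(t,p)=\frac{\omega(t)}{\omega(p_3)}\Delta_p(t),\qquad S(t,*)=\rho\,\omega(t)(m-n(t)).$$

The entries not determined by these formulas and skew-symmetry are zero. If $\Delta_p(t)\ne0$, then $\omega(t)\le\omega(p_3)$. Also $m,n(t)\le1/\omega(t)$. Hence all entries of $S$ lie in $[-2,2]$.

A *vector* will mean a nonnegative function on $U$ that vanishes on the merges that are not tight. We store only its support. Products and exponentials of functions are taken coordinatewise, and $|v|$ is the sum of the coordinates of $v$.

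We shall put exponential weights on all of $U$. The next two lemmas replace such weights by a small sample.

**Lemma 6** *Let $\gamma$ be admissible and $\beta=(4-\gamma)/(3-\gamma)$. Let $0<\eta\le1/4$ and*

$$T=\{(i,j):0\le i,j<N,\ F_i+F'_j\ge F''_{i+j}\},$$

*where the arrays have $O(K)$-bit integer entries. With high probability, preprocessing in time $\tilde O(N^\beta\eta^{-2})$ estimates $|T|$ within a factor $1\pm O(\eta)$. If $T\ne\emptyset$, we can then draw independent elements of $T$, each with probability $(1\pm O(\eta))/|T|$, in expected time $\tilde O(N^{\beta-1})$ per draw.*

**Proof.** Put $W=N^{2-\beta}$. On each diagonal $i+j=l$, test $\tilde O(N/(W\eta^2))$ random positions. By Chernoff's bound we can declare each diagonal *heavy* or *light*, as follows. A heavy diagonal has at least $W$ elements of $T$, and their number is known within a factor $1\pm\eta$. A light diagonal has at most $3W$ elements.

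We list the elements on the light diagonals. Choose a random prime $q$ between $K^3W$ and $2K^3W$. A nonzero difference of indices has at most $\log_2N$ prime factors. Thus, with probability at least $1/2$, a given element of a light diagonal is the only one there with its value of $i\bmod q$.

Split $F$ and $F'$ by residues modulo $q$ and convolve all $q^2$ pairs of parts. Appending the index $i$ to $F_i$ as low-order bits also gives the maximizing indices, so every isolated element is found. We repeat this $O(K)$ times. The cost is $\tilde O(W^2(N/W)^\gamma)=\tilde O(N^\beta)$.

To draw an element, choose a diagonal in proportion to its count. On a light diagonal use its list. On a heavy diagonal test random positions, of which $O(N/W)$ are needed in expectation. □

**Lemma 7** *Let $H\ge1$ and $0<\eta\le1/4$. Let $X$ be a vector with $|X|\le H$, and put $G=e^{SX}$. In time $\eta^{-O(1)}\tilde O(|\mathrm{supp}\,X|+H^\beta)$ we can find a vector $\hat G$ with $\tilde O(H\eta^{-3})$ nonzero entries such that, with high probability, $|\hat G|\le2|G|$ and*

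$$\langle G,e^{SX'}-1\rangle\le\langle\hat G,e^{SX'}-1\rangle+\eta|G| \tag{4}$$

*for all vectors $X'$ with $|X'|\le H$ and $SX'\le1$.*

**Proof.** It suffices to obtain the error $O(\eta)|G|$. On the merges with $p_3$ in class $j$ we have

$$(SX)_p=y(p_3)-y(p_1)-y(p_2),\qquad y(s)=\sum_{t\le s}\frac{\omega(t)}{\omega(2^j)}X_t. \tag{5}$$

For $0\le s<2^{j+1}$, the function $y$ is nondecreasing with values in $[0,H]$. On the thresholds of one class, $SX$ is a sum of two monotone functions bounded by $2H$.

Round these $O(K)$ monotone functions, and $(SX)_*$, down to multiples of $\eta$. Each rounded function has $O(H/\eta)$ jumps. The same description applies to $X'$. Hence the functions $e^{SX'}-1$ in (4), which are bounded by $2$, have an $O(\eta)$-net of size $\exp\tilde O(H/\eta)$ in the maximum norm.

Take $\tilde O(H\eta^{-3})$ independent samples from a distribution within total variation distance $O(\eta)$ of $G/|G|$. Give them equal weights with sum $(1\pm O(\eta))|G|$. Hoeffding's inequality and a union bound over the net give (4). Finally make each sampled merge tight by decreasing $p_1$ and $p_2$. By (5), this cannot decrease the right side of (4).

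We must show how to draw the samples and estimate $|G|$. For this we may use the rounded version of $SX$. The thresholds then form $\tilde O(H/\eta)$ intervals of constant weight and are handled directly, as is $*$.

Consider the merges with $p_3$ in a fixed class. Let $I_i$ be the interval on which $\lfloor y/\eta\rfloor=i$, and let $I'_i$ be its intersection with the class. For nonempty intervals put $b_i=\max I_i$ and $b'_i=\min I'_i$. A triple in $I_i\times I_j\times I'_l$ is described by its offsets

$$o_1=b_i-p_1,\qquad o_2=b_j-p_2,\qquad o_3=p_3-b'_l.$$

It is a merge exactly when $o_1+o_2+o_3\le\mu:=b_i+b_j-b'_l$. Its weight is then $e^{\eta d}$, where $d=l-i-j$. One convolution finds the largest $d$ attained by a merge. We keep only the values of $d$ within $K/\eta$ of it, since the others carry at most an $\eta$-fraction of the weight.

For such a $d$ and powers of two $k=(k_1,k_2,k_3)$, let $T(d,k)$ be the set of pairs $(i,j)$ that satisfy, with $l=i+j+d$,

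$$|I_i|\ge k_1,\qquad |I_j|\ge k_2,\qquad |I'_l|\ge k_3,\qquad \mu+1\ge\max\{k_1,k_2,k_3\}.$$

These $\tilde O(1/\eta)$ sets have the form treated in Lemma 6, with $N=O(H/\eta)$. Forbidden indices are excluded by entries of absolute value $O(C)$.

A *candidate* consists of $d$, $k$, a pair in $T(d,k)$, and offsets with $k_r\le o_r+1<2k_r$ for $r=1,2,3$. Accept it if the offsets describe a merge in $I_i\times I_j\times I'_l$. Every retained merge arises from exactly one accepted candidate. For fixed $i,j,l$ with $\mu\ge0$, put

$$\Pi=\min\{|I_i|,\mu+1\}\cdot\min\{|I_j|,\mu+1\}\cdot\min\{|I'_l|,\mu+1\}.$$

There are at most $8\Pi$ candidates. Those whose offsets stay in their intervals and are at most $\mu/3$ are accepted, and there are at least $\Pi/27$ of them.

Lemma 6 lets us draw candidates in proportion to $e^{\eta d}$ and estimate their total weight, within factors $1\pm O(\eta)$. A constant fraction of the draws is accepted. The accepted draws are the required samples, and their frequency estimates the weight of the class. The classes are then mixed in proportion to their weights. □

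We now formulate the problem that is solved recursively. For vectors $v,z$ let

$$h(v,z)=\sum_{u\in U}(\sqrt{v_u}-\sqrt{z_u})^2.$$

The function $h$ is convex, $\sqrt h$ is a metric, and

$$h(z+w,z)\le|w|,\qquad |v|\le2|z|+2h(v,z). \tag{6}$$

A *task* $(z,c,\tau)$ consists of a vector $z$, a real function $c$ on $U$ stored by its support, and a number $\tau>0$. It is *$A$-bounded*, where $A\ge1$, if $|z|\le A$ and $\tau\|c\|_\infty\le\alpha$. For a vector $v$ put

$$Y=\tau(Sv+c),\qquad \Phi(v)=\langle z,e^Y-1\rangle-\langle v,Y\rangle.$$

By skew-symmetry, $\langle v,Y\rangle=\tau\langle v,c\rangle$. We call $v$ a *$(d,\zeta)$-solution* if

$$\tau Sv\le1\ \text{ on all of }U\qquad\text{and}\qquad\Phi(v)+d\,h(v,z)\le\zeta.$$

The first condition will give accuracy $1/\tau$. The second will keep $v$ away from the useless answer $0$. Tasks with small $\tau$ are solved by a formula.

**Lemma 8** *If a task is $A$-bounded and $\tau A\le1/100$, then $v=z\,e^{\tau(Sz+c)}$ is a $(1/2,0)$-solution.*

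**Proof.** We have $|v|\le2A$, and so $\tau Sv\le1$. Put $R=\tau S(v-z)$. Then

$$\Phi(v)=\langle v,e^R-1-R\rangle-\sum_{u\in\mathrm{supp}\,z}\Big(v_u\ln\frac{v_u}{z_u}-v_u+z_u\Big).$$

The last sum is at least $h(v,z)$, because $\ln a\ge2-2/\sqrt a$. Moreover $\|R\|_\infty\le2\tau\|v-z\|_1\le1$, and $\|v-z\|_1^2\le6A\,h(v,z)$ by the Cauchy–Schwarz inequality. So the first term is at most $48\tau^2A^2h(v,z)\le h(v,z)/2$. □

For an $A$-bounded task with $\tau A>1/100$, the procedure **Compress** reduces the support. We say that a threshold *meets* an interval if it lies in it, and that a merge meets it if one of its coordinates does.

1. Put $\theta=\alpha/\tau$. Cut every class greedily into intervals, called *blocks*. A block with more than one point is *long*. We require that the elements meeting a long block have total $z$-weight at most $\theta$, and that $S(\cdot,*)$ varies by at most $\theta/A$ on it. Let $\{0\}$ be one more block.
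2. Divide $\mathrm{supp}\,z$ into *cells*. Thresholds are grouped by their block, merges by their triple of blocks, and $*$ stays alone. Choose a representative in each cell, and let $\pi u$ be the representative of the cell of $u$. For a function $x$ on $\mathrm{supp}\,z$, let $\pi x$ place the sum of $x$ over each cell at its representative.
3. On $\mathrm{supp}\,z$ write $\tau(Sz+c)=a+g$, where $a$ is constant on each cell and $g$ has $z$-weighted mean zero on each cell. Put $z'=\pi z$. Put $c'=a/\tau-Sz'$ at the representatives and $c'=0$ elsewhere.
4. Obtain a solution $v'$ of the task $(z',c',2\tau)$.
5. For $u\in\mathrm{supp}\,z$ put $f_u=\min\{v'_{\pi u}/z'_{\pi u},4\}$. Return $v=x+w$, where $x=zf(1+10g)$ and $w=v'-\pi x$.

The function $S(\cdot,*)$ is monotone and bounded on each class, so there are $q=O(KA/\theta)$ blocks. Tight merges are points $(p_1,p_2)$ of a plane, and their cells are cut out by $O(q)$ lines. Hence

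$$|\mathrm{supp}\,z'|\le\min\{|\mathrm{supp}\,z|,\ \tilde O(A^2\tau^2)\}. \tag{7}$$

The required values of $Sz$ and $Sz'$ are found by sorting and prefix sums. Thus, apart from step 4, the time is $\tilde O(q+|\mathrm{supp}\,z|+|\mathrm{supp}\,v'|)$.

**Lemma 9** *We have $|z'|\le A$ and $2\tau\|c'\|_\infty\le42\alpha$. If $v'$ is a $(1/(100K),\zeta)$-solution, then $v$ is a $(K^{-2},\zeta)$-solution of $(z,c,\tau)$.*

**Proof.** All constants in this proof are absolute. Let $Q(u,u')=3+\theta/A$ if $u,u'$ are a threshold and a merge meeting a common long block, and let $Q(u,u')=\theta/A$ otherwise. The matrix $Q$ is symmetric, and its rows agree within a cell. By step 1,

$$|S(u,u')-S(\pi u,u')|\le Q(u,u')\quad(u\in\mathrm{supp}\,z,\ u'\in U),\qquad \tau Qz\le10\alpha\ \text{ on }U. \tag{8}$$

It follows that $|g_u|\le22\alpha$ and $\tau\|c'\|_\infty\le21\alpha$. Consequently $0\le x\le5z$. Also $\pi x=\min\{v',4z'\}$, so $w\ge0$.

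Put $Y'=\tau(Sv'+c')$ and $\Phi'=\langle z',e^{Y'}-1\rangle-\langle v',Y'\rangle$. We have $\tau Sv'\le1/2$. Since $v-v'=x-\pi x$, (8) gives $\|\tau S(v-v')\|_\infty\le50\alpha$. Therefore $\tau Sv\le1$ and $\|Y-Y'\|_\infty=O(\alpha)$.

For functions on $\mathrm{supp}\,z$ write $\|\psi\|^2=\langle z,\psi^2\rangle$. Put

$$y_u=Y'_{\pi u},\qquad \xi=x/z-1,\qquad E=h(v',z')+\|e^y-1\|^2.$$

The identity $e^{2s}-1=2(e^s-1)+(e^s-1)^2$ and the assumption on $v'$ yield

$$\Phi'\le\zeta-E/(200K). \tag{9}$$

The truncation at $4$ gives $\|f-1\|^2\le9E$ and $|w|\le4E$. Hence

$$\|\xi\|^2=O(E+\|g\|^2),\qquad h(v,z)\le2|w|+2\|\xi\|^2=O(E+\|g\|^2). \tag{10}$$

By the choice of $c'$, on $\mathrm{supp}\,z$ we have $Y=y+g+r+r'$, where

$$r_u=\tau(S(x-z))_u-\tau(S\pi(x-z))_{\pi u},\qquad r'_u=\tau(Sw)_u-\tau(Sw)_{\pi u}.$$

By (8), $|r_u|\le2\tau\sum_{u'}Q(u,u')z_{u'}|\xi_{u'}|$ and $|r'_u|\le\tau(Qw)_u$. The symmetry of $Q$, the bound on $Qz$, and the Cauchy–Schwarz inequality now give

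$$|r_u|\le80\alpha,\qquad \|r\|\le20\alpha\|\xi\|,\qquad \sum_uz_u|r'_u|\le10\alpha|w|.$$

We have

$$\Phi(v)-\Phi'=\langle z,e^Y-e^y\rangle-\langle x,Y-y\rangle-\langle w,Y-Y'\rangle.$$

The functions $Y$, $y$ and $y+g+r$ are at most $1/2+O(\alpha)$. So deleting $r'$ and the last term changes the right side by $O(\alpha|w|)$. Use $e^s-1\le s+s^2$ for $s=g+r$, and note that $\langle ze^y,g\rangle=0$ because $y$ is constant on cells. We obtain

$$\Phi(v)-\Phi'\le\langle ze^y-x,r\rangle-\langle x,g\rangle+4\|g\|^2+4\|r\|^2+O(\alpha E).$$

The first term is at most $(\|e^y-1\|+\|\xi\|)\|r\|$. Since $f$ is constant on cells and $f\ge\frac12-\frac12(f-1)^2$,

$$\langle x,g\rangle=10\langle z,fg^2\rangle\ge5\|g\|^2-O(\alpha^2E).$$

Thus $\Phi(v)-\Phi'\le-\|g\|^2+O(\alpha)(E+\|g\|^2)$. Together with (9), this gives

$$\Phi(v)\le\zeta-\frac{E+\|g\|^2}{400K}.$$

By (10), the lemma follows for large $K$. □

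The procedure **Split** replaces a task $(z,c,\tau)$ by $B$ tasks with a smaller value of $\tau$. It has parameters $A$, $B$ and $\zeta$.

1. Put $\sigma=4K\tau/(B-1)$ and $X_0=0$.
2. For $i=0,\dots,B-1$, define
$$Z_i=z\,e^{(SX_i+i\sigma c)/K},\qquad G_i=\frac{\zeta}{|U|}\Big(1+\frac1B\Big)^{-i}e^{SX_i}.$$
Apply Lemma 7 to $X_i$ with $H=B\sigma K^4A$ and $\eta=1/(4B)$, and rescale to get a sample $\hat G_i$ of $G_i$. Obtain a solution $v_i$ of the task $(z_i,c,\sigma)$, where $z_i=Z_i+\hat G_i$. Put $X_{i+1}=X_i+\sigma v_i$.
3. Return $v=\dfrac1{2K\tau B}\displaystyle\sum_{j=0}^{B-1}X_j$.

**Lemma 10** *Let $|z|\le A$, $\tau A>1/100$, $\tau\|c\|_\infty\le42\alpha$, $B\ge K^5$ and $0<\zeta\le1/(2B)$. Suppose that the samples are successful, and that every $4KA$-bounded task in step 2 is answered by a $(K^{-2},\zeta)$-solution. Then all tasks in step 2 are $4KA$-bounded, and $v$ is a $(1/(100K),B\zeta)$-solution.*

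**Proof.** Note that $\sigma\|c\|_\infty=O(1/(K^2B))\le\alpha$. Put $Y_i=\sigma(Sv_i+c)$ and $h_i=h(v_i,z_i)$. Assume inductively that $|z_i|\le4KA$ for all $i<j$. For these $i$,

$$\langle Z_i+\hat G_i,e^{Y_i}-1\rangle+h_i/K^2\le\sigma\langle v_i,c\rangle+\zeta. \tag{11}$$

In particular $h_i\le K^2(|z_i|+\alpha|v_i|+1)$, and (6) gives $|v_i|\le K^4A$. So $|X_j|\le H$, and (4) applies to $X'=\sigma v_i$.

Replacing $\sigma Sv_i$ by $Y_i$ on the right side of (4) changes it by at most $3\sigma\|c\|_\infty|\hat G_i|\le|G_i|/(4B)$. Hence

$$\Big(1+\frac1B\Big)|G_{i+1}|-\Big(1+\frac1{2B}\Big)|G_i|\le\langle\hat G_i,e^{Y_i}-1\rangle.$$

Convexity of the exponential gives $K(|Z_{i+1}|-|Z_i|)\le\langle Z_i,e^{Y_i}-1\rangle$. Insert both bounds in (11) and sum over $i<j$. As $|G_0|=\zeta$, we get

$$K(|Z_j|-|z|)+|G_j|+\sum_{i<j}\Big(\frac{|G_i|}{2B}+\frac{h_i}{K^2}\Big)\le\langle X_j,c\rangle+(B+2)\zeta. \tag{12}$$

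By (6), $\sigma\langle v_i,c\rangle\le A/B+h_i/K^2$. So (12) implies $K|Z_j|+|G_j|\le2KA$. Therefore $|z_j|\le4KA$, which completes the induction.

The bound on $|G_j|$ also bounds each coordinate of $G_j$. Thus

$$SX_j\le1+\ln(2KA|U|/\zeta)\le K$$

on all of $U$, and $\tau Sv\le1$ follows.

We can write $v=\sum_i\lambda_iv_i$, where $\lambda_i=2(B-1-i)/(B(B-1))$. These coefficients sum to one and are at most $2/B$. The function $Y=\tau(Sv+c)$ is the mean of $(SX_j+j\sigma c)/(2K)$ over $0\le j<B$. By convexity,

$$\langle z,e^Y-1\rangle\le\frac1B\sum_j\big(|\sqrt{zZ_j}|-|z|\big)=\frac1{2B}\sum_j\big(|Z_j|-|z|-h(Z_j,z)\big).$$

Divide (12) by $2K$, average over $j$, and substitute. The terms $\langle X_j,c\rangle/(2K)$ average to $\langle v,Y\rangle$, and so

$$\Phi(v)\le B\zeta-\frac1{16K}\sum_i\lambda_i\big(h_i+|G_i|+h(Z_i,z)\big).$$

On the other hand, convexity of $h$, the triangle inequality and (6) give

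$$h(v,z)\le3\sum_i\lambda_i\big(h_i+2|G_i|+h(Z_i,z)\big).$$

The last two inequalities prove the lemma. □

The procedure **Solve** alternates the two reductions. Put

$$B=\lceil K^5\varepsilon^{-\delta}\rceil,\quad \tau_0=\frac{16\ell}\rho,\quad \tau_{l+1}=\frac{8K\tau_l}{B-1},\quad A_l=(4K)^l,\quad \zeta_l=K^{-3}B^{-l}.$$

At level $l$ it receives an $A_l$-bounded task $(z,c,\tau_l)$.

1. If $\tau_lA_l\le1/100$, use Lemma 8.
2. Otherwise call Compress. Answer its task by Split with parameters $A_l,B,\zeta_{l+1}$. Answer the tasks of Split by Solve at level $l+1$.

**Lemma 11** *Start Solve at level $0$, with $z$ the unit vector at $*$ and $c=0$. With probability at least $1-e^{-K/2}$, it returns a $(K^{-2},K^{-3})$-solution in time $\tilde O(\varepsilon^{-\beta-O(\delta)})$. The constant in $O(\delta)$ is absolute.*

**Proof.** We have $\tau_0\le K^7/\varepsilon$, and from one level to the next $\tau_lA_l$ is multiplied by at most $\varepsilon^\delta/K$. Hence there are $O(1+1/\delta)$ levels, and $A_l=\tilde O(1)$.

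All parameters, and the number of calls, are therefore at most a constant power of $KC/\varepsilon$. The exponent depends only on $\delta$. For large $K_0$ they are below $e^{K/20}$, as we assumed. A union bound covers all samples, and Lemmas 8, 9 and 10 show by induction that level $l$ returns a $(K^{-2},\zeta_l)$-solution.

In estimating the time we omit powers of $K$ and absolute powers of $B$. There are $B^l=\tilde O(\tau_0/\tau_l)$ calls at level $l$, and a sample at this level has size $\tau_l$.

Compress never enlarges the support, and each ancestor of a call adds one sample. So the input of a call has support at most $\tau_0$. By (7), applied to its parent, this support is also at most $\tau_l^2$. The output is supported on the input and on the samples drawn during the call, including its subcalls. These samples have total size $\tau_l$.

Thus a call costs $\min\{\tau_0,\tau_l^2\}+\tau_l^\beta$, apart from its subcalls. The cost of the whole level is

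$$\frac{\tau_0}{\tau_l}\big(\min\{\tau_0,\tau_l^2\}+\tau_l^\beta\big)\le\tau_0^{3/2}+\tau_0^\beta.$$

Since $\beta\ge3/2$, the bound follows. □

We can now state the main result.

**Theorem 12** *Let $\gamma$ be admissible, let $\beta=(4-\gamma)/(3-\gamma)$, and fix $\delta>0$. Given a sorted list with integer sizes and $0<\varepsilon\le1/2$, a randomized algorithm fills, with probability at least $1-\varepsilon$, at least*

$$(1-\varepsilon)OPT(L)-O\big(\log^3(\varepsilon^{-1}\log C)\big)$$

*bins. It uses $O(n+\varepsilon^{-\beta-\delta}\log^kC)$ operations, where $k$ is a constant depending on $\gamma$ and $\delta$. In particular, $O(n+\varepsilon^{-1.963}\log^kC)$ operations suffice for an absolute constant $k$.*

**Proof.** For a target $m\in[0,V]$, compute $v$ by Lemma 11. Accept $m$ if $v_*\ge1/4$. In that case put $x_p=v_p/(\rho v_*\omega(p_3))$. Then

$$\rho v_*\,\omega(t)D_x(t)=(Sv)_t\le1/\tau_0,$$

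so $x$ satisfies (2).

We claim that every $m\le(1-\varepsilon)OPT$ is accepted. Take $x$ from Lemma 4. Define a vector $v^\circ$ that vanishes on the thresholds and has

$$v^\circ_*=1,\qquad v^\circ_p=\rho\,x_p\,\omega(p_3).$$

Then $Sv^\circ\le0$, and hence $\langle v^\circ,Sv\rangle=-\langle Sv^\circ,v\rangle\ge0$. Since $Y=\tau_0Sv\le1$, it follows that $Y_*\ge-\rho\kappa^2\ge-K^{-3}$. Therefore $\Phi(v)=e^{Y_*}-1\ge-K^{-3}$, and

$$(\sqrt{v_*}-1)^2\le h(v,z)\le2/K\le1/4.$$

This proves the claim.

A binary search with $O(\log(1/\varepsilon))$ trials now finds an accepted target

$$m\ge(1-\varepsilon)OPT-\varepsilon V\ge(1-3\varepsilon)OPT-1,$$

where we used (1). Apply Lemma 5, with $N=(K/\varepsilon)^{O(1)}$. The total failure probability is $O(\varepsilon)$, and a run that exceeds its time bound is stopped. Dividing $\varepsilon$ and $\delta$ by constants gives the stated bounds. For $\gamma=1.961$ we have $\beta<1.9625$. □

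Finally we return to the amount of work spent by $ISI$.

**Theorem 13** *Let the sizes be integers with $C\le n^{O(1)}$. A randomized algorithm $A$ using $O(n)$ operations satisfies*

$$A(L)\ge OPT(L)-O\big(OPT(L)^{0.491}\big),$$

*and so $R_A=1$ on these lists. With $O(n+OPT^{1.963}\log^{O(1)}n)$ operations, the expected loss is $O(\log^3n)$.*

**Proof.** Radix sort takes $O(n)$ operations. The second statement is Theorem 12 with $\varepsilon=1/(V+2)$.

For the first statement, suppose that $V\ge4+(\log n)^{1/3}$, and take $\varepsilon=V^{-0.509}$. Since $0.509\cdot1.963<1$ and $V\le n$, Theorem 12 needs $O(n)$ operations. The expected loss is

$$O\big(V^{0.491}+\log^3V+(\log\log n)^3\big)=O(OPT^{0.491}).$$

For smaller $V$ we lose at most one bin by enumeration, using a division by rank as in [7]. Put $r=\lceil V\rceil$. If $n\le r^2+r$, try all packings. Otherwise call the first $r^2$ items *large*, the next $r$ *medium*, and the others *small*.

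In an optimal packing that uses all items, some bin has at least $r$ large items. Dissolve this bin and use its large items in place of the medium ones. Thus $OPT-1$ bins can be filled without medium items.

Try all assignments of the large items to at most $r$ bins. Among those whose total shortfall is at most the total size of the small items, choose one with the most bins. It has at least $OPT-1$ bins.

Lay the small items along a line, and mark off consecutive segments whose lengths are the shortfalls. Give each bin the items that end in its segment. A bin now lacks less than the size of one small item, so one medium item fills it. The time is $O(n)+r^{O(r^2)}=O(n)$. □

## 4 Open question

The heuristic $ISI$ works for arbitrary real sizes, whereas our bounds depend on $\log C$. Can the loss $O(\sqrt{OPT})$ be achieved with $O(n\log n)$ operations for all real sizes?
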